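# Convergence of Ordinal-Dominance Plurality Voting by Deleting the Last Candidate

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who is unsure of a poll can still discard ballots that are dominated in the states she finds plausible. Lev, Meir, Obraztsova and Polukarov formalize this behavior as ordinal dominance. Their main convergence theorem concerns iterative Plurality voting when pivot graphs are cliques and the Sharp Pivot Property holds.

We give a short inductive proof of this theorem: eventually the lowest score can only fall, so one candidate settles in last place and can be deleted. Like the original proof, ours requires that each clique consist of the leading candidates of the poll and that voters move to undominated ballots. We show that neither requirement can be dropped. The proof allows weak preferences, and gives convergence in fewer than $(4mn)^{m-1}$ steps for $n$ voters and $m$ candidates. We also show that the companion claim for Veto fails when weak preferences and real-valued possible scores are allowed.

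## 1 Introduction

When voters may revise their ballots after seeing a poll, each revision changes the poll and may provoke another. A basic question about any model of strategic voting is whether this process ends.

**Voting with Coarse Beliefs.** In the model of Lev et al. (2019), a voter holds nested sets of plausible states. Each set is summarized by a *pivot graph*, whose edges are the races that her ballot might decide. Their Theorem 13 states that if these graphs are cliques, then iterative Plurality voting reaches an equilibrium from every initial profile, even when voters form their beliefs in different ways.

Two conditions are used in their proof but left out of the statement. The proof infers that a candidate belongs to a clique from the fact that it outscores a member of that clique. It also takes the new ballot in every move to be undominated. We state both conditions, since the theorem is false without either one (Examples 5 and 6).

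**Contribution.** We prove the theorem, with these conditions and the model's standing Sharp Pivot Property, by **induction on the number of candidates**. A move justified by the clique of *all* candidates can only be the voter's first move. Once such moves are over, the last candidate in the poll never gains a vote. The lowest score therefore stabilizes, and the candidate who holds it can be deleted.

The argument covers weak preferences, any number of belief levels, voter-specific beliefs and any order of moves. Counting the steps in the induction gives **a bound on the convergence time** that is polynomial in the number of voters for each fixed number of candidates.

Lev et al. also state a Veto version, their Theorem 14. Example 7 gives a cycle for it, using weak preferences and two concentric balls of real score vectors.

**Related Work.** Local dominance in voting was introduced by Meir, Lev and Rosenschein (2014). The closest earlier argument is that of Meir (2015, Theorem 5), who proved convergence from arbitrary profiles for candidate-wise distances. The proof of Lev et al. has the same plan. Both fix a cycle, find its lowest-scoring candidate, and follow a voter who joins that candidate until she returns to her former ballot. Her return yields a further candidate outside the cycle, and a case analysis on that candidate's score compares her beliefs at the two moments.

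We owe the idea of watching the lowest score to Meir. We use it as a monotone quantity, which removes the cycle, the return move, the outside candidate and the case analysis. Our Lemma 2 is the counterpart of Meir's Lemmas 3 and 4. It is a local form of the classical fact that the dominated Plurality ballots are those for a worst candidate. Dhillon and Lockwood (2004) iterate that fact in their study of dominance solvability, a static problem without polls.

More recently, Surugue and Destercke (2026) obtained convergence for belief-function models by reducing to Meir's result. Weigel, Berriaud and Wattenhofer (2026) showed that a different process, with simultaneous trembling-hand responses, can cycle. Our proofs do not rely on any of these results.

## 2 Model

The definitions in this section and the next follow Lev et al. (2019). There are $n\ge1$ voters and a set $C$ of $m$ candidates. Voter $i$ has a complete and transitive preference $\succsim^i$ over $C$. We omit the index when the voter is clear.

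A Plurality ballot gives one point to one candidate, and we identify it with that candidate. A Veto ballot gives one point to every candidate but one. A *state* is a vector $s$ of scores. It ranks the candidates by score, with ties broken by a fixed order. A *top set* of $s$ is an initial segment of this ranking. For instance, the candidates whose scores exceed a threshold form a top set. We write $f(s,a)$ for the winner when ballot $a$ is added to $s$.

### Ordinal dominance

An *information structure* is a chain $S_1\subseteq\dots\subseteq S_k$ of sets of states. Ballot $b$ *$S_j$-dominates* ballot $a$ if $f(s,b)\succsim f(s,a)$ for all $s\in S_j$, with strict preference for some $s\in S_j$. It *ordinally dominates* $a$ if this holds at some level $j$.

Ordinal dominance is irreflexive. As Lev et al. observe, it is also transitive: given dominations at levels $j$ and $j'$, both weak comparisons hold throughout $S_{\min(j,j')}$, and one of them is strict somewhere in that set. There are finitely many ballots, so every dominated ballot is dominated by an undominated one.

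### Moves and equilibrium

A voter's *poll* $p$ is the current score vector, either with or without her own ballot. Both conventions appear in Lev et al., and we let each voter use either. Her *epistemic model* assigns an information structure to each poll.

In a *move*, one voter replaces her ballot by one that ordinally dominates it and is not itself ordinally dominated. A profile is an *OD equilibrium* if no voter's ballot is ordinally dominated. By the previous subsection, these are exactly the profiles that admit no move.

## 3 Pivot Graphs

The *pivot graph* of a set $S$ of states joins distinct candidates $x,y$ whenever $f(s,a)=x$ and $f(s,b)=y$ for some $s\in S$ and some ballots $a,b$.

The set $S$ has the *Sharp Pivot Property* (SPP) if the following holds for every edge $(x,y)$. Whenever the points given to $x$ minus those given to $y$ are greater under $a$ than under $b$, some $s\in S$ has $f(s,a)=x$ and $f(s,b)=y$. As in Lev et al., SPP is assumed for all information sets.

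An epistemic model is *cliqued* if, at every poll and level, the pivot graph is a complete graph on some set $K$, with all other candidates isolated. We take $K=\emptyset$ when there are no edges. We call the model *poll-consistent* if each such $K$ is a top set of the poll. The size of $K$ may vary arbitrarily with the voter and the poll.

Given a voter and a set $K\subseteq C$, let
$$K^+=\{c\in K:\ c\succ x\text{ for some }x\in K\}.$$
This is $K$ without her least preferred members of $K$.

**Example 1.** Candidates $w,x,y,z$ poll at $(12,10,9,3)$. A voter with preference $z\succ y\succ x\succ w$ has the cliques $K_1=\{w,x\}$ and $K_2=\{w,x,y\}$. Both are top sets, and $K_1^+=\{x\}$, $K_2^+=\{x,y\}$. By the next lemma, her only undominated Plurality ballot is $x$.

**Lemma 2.** *Under Plurality, let $S$ have SPP and let its pivot graph be a clique on $K$.*

1. *No ballot in $K^+$ is $S$-dominated.*
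2. *If $K^+\neq\emptyset$, a most preferred member $y$ of $K$ $S$-dominates every ballot outside $K^+$.*

*Proof.* (1) Let $c\in K^+$, and choose $x\in K$ with $c\succ x$. For every ballot $a\ne c$, SPP gives a state in which ballot $c$ elects $c$ and ballot $a$ elects $x$. So $c$ is strictly better than $a$ in some state.

(2) Let $a\notin K^+$. Since $y\in K^+$, we have just seen that $y$ is strictly better than $a$ in some state. Now take any state of $S$ in which switching from $a$ to $y$ changes the winner. Both winners lie in $K$. Only $a$ loses a point and only $y$ gains one, so the old winner is $a$ or the new winner is $y$. Thus the old winner is least preferred in $K$ or the new one is most preferred in $K$, and the switch does no harm. ∎

## 4 OD and Iterative Voting

**Theorem 3.** *Let every voter have a cliqued, poll-consistent epistemic model with SPP, possibly a different one for each voter. Under Plurality, every sequence of moves is finite. Hence iterative voting reaches an OD equilibrium from every initial profile and in every order of play.*

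*Proof.* Consider a move from $a$ to $b$, and let $K$ be the clique at a level where $b$ dominates $a$. Strict improvement in some state implies $K^+\neq\emptyset$. At this level $a$ is dominated and $b$ is not, so Lemma 2 gives
$$a\notin K^+\quad\text{and}\quad b\in K^+. \tag{1}$$
Call a top set $K$ of the mover's poll a *witness* for a step $a\to b$ if it satisfies (1). We show by induction on $m$ that every sequence of witnessed steps is finite. For $m=1$ there are no such steps. Let $m>1$, and suppose there is an infinite sequence.

*Eventually no witness is $C$.* Since $K^+\subseteq C^+$, every step ends in the mover's set $C^+$. A step with witness $C$ starts outside $C^+$, so it is that voter's first step. After discarding finitely many steps, we may assume that no witness is $C$.

*The lowest score stabilizes.* Encode the tie-breaking order in the usual way, by distinct bonuses $\varepsilon_c\in\{0,\frac1m,\dots,\frac{m-1}m\}$, and put
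$$\mu(s)=\min_{c\in C}\,\bigl(s(c)+\varepsilon_c\bigr).$$
Take a step $a\to b$ that changes the total scores from $s$ to $s'$, and let $p$ be the mover's poll. The witness is a proper top set containing $b$, so the last candidate of $p$ is not $b$. That candidate therefore has no more points in $s'$ than in $p$. Since $p\le s$ coordinatewise,
$$\mu(s')\le\mu(p)\le\mu(s). \tag{2}$$
Only finitely many values of $\mu$ are possible. After discarding finitely many further steps, $\mu$ has the same value on all remaining score vectors and polls.

*Delete the last candidate.* The fractional part of this value identifies one candidate $z$, who is last in all these vectors and always has the same score. So no step enters or leaves $z$, and no witness contains $z$. Delete $z$ together with the voters who vote for it. All other scores are unchanged, so every step keeps its witness. We obtain an infinite sequence with $m-1$ candidates, a contradiction. ∎

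The same induction counts the moves.

**Corollary 4.** *Under the assumptions of Theorem 3, every sequence has fewer than $(4mn)^{m-1}$ moves.*

*Proof.* We show that a witnessed sequence with at most $n$ voters contains at most $(4mn)^{m-1}$ profiles, including the initial one. This is clear for $m=1$.

Let $m>1$ and fix a witness for each step. Call a step *special* if its witness is $C$ or it changes $\mu$. At most $n$ steps have witness $C$, and each raises $\mu$ by at most $1$. By (2), every other special step lowers $\mu$ by at least $1/m$. Since $0\le\mu<n+1$, there are fewer than $n+m(2n+1)\le4mn$ special steps.

These steps cut the sequence into at most $4mn$ stretches. Within each stretch the last candidate can be deleted as above, so by induction the stretch contains at most $(4mn)^{m-2}$ profiles. ∎

### Limits of the theorem

The following examples explain the form of the statement and play no part in its proof.

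We first note that any clique $K$ with $|K|\ge2$ can be realized with SPP, under either rule. Let $S_K$ consist of the integer states in which every candidate outside $K$ trails the leader by at least two points. Only members of $K$ can win in these states. Given $x,y\in K$ and ballots $a,b$ as in the definition of SPP, place $x,y$ far above the rest, with $s(x)-s(y)$ the least integer for which $a$ elects $x$. Then $b$ elects $y$. Nested cliques give nested sets $S_K$.

In all three examples, a voter's poll excludes her own ballot.

**Example 5 (cliques that are not top sets).** Two Plurality voters both have the preference $x\succ y\succ z$. Voter 1's clique is $\{x,z\}$ if voter 2 votes $x$, and $\{y,z\}$ otherwise. Voter 2's clique is $\{y,z\}$ if voter 1 votes $x$, and $\{x,z\}$ otherwise.

By Lemma 2, in an equilibrium both vote in $\{x,y\}$, voter 1 agrees with voter 2, and voter 2 disagrees with voter 1. So no OD equilibrium exists.

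**Example 6 (responses that are themselves dominated).** Under Plurality, break ties in the order $x,y,z$. Voter 1 has $z\succ x\succ y$ and voter 2 has $y\succ x\succ z$. Each voter's clique consists of the top two candidates of her poll. It is $\{x,y\}$ when the other votes $x$, and $\{x,z\}$ when the other votes $z$. Consider the cycle
$$(z,z)\to(z,x)\to(x,x)\to(x,z)\to(z,z).$$
Steps 1, 2 and 4 go to the better member of the mover's clique. In step 3, voter 2 withdraws her point from the worse member of $\{x,y\}$. This never hurts her and, by SPP, sometimes helps. So every new ballot dominates the old one, although in step 3 the new ballot is itself dominated by $y$.

The Veto claim of Lev et al. assumes *concentric* cliqued models. They use this word, in their Example 5, for balls of increasing radii around the poll. The next example uses such balls and, as in Meir (2015), lets possible scores be real.

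**Example 7 (a Veto cycle).** The voters are $\mathbb Z_5$ and the candidates are $\mathbb Z_5\cup\{*\}$. Voter $i$ ranks $i+3$ first and $i+1$ last, and is indifferent among the rest. For $j=1,2$, let $S_j$ consist of the nonnegative real vectors within $\ell_\infty$ distance $r_j$ of her poll $p$, where $r_1=\frac14$ and $r_2=\frac34$.

*At every poll that can arise, $S_j$ has SPP and its pivot graph is the clique on the top set $K_j=\{c:p(c)\ge5-j\}$.* Put $t=4-r_j$. Four vetoes leave at least two candidates with $p(c)=4$. Both have score at least $t$ throughout $S_j$, and the voter can veto only one of them. Candidates outside $K_j$ have score at most $t-\frac12$, so they never win.

Any two members of $K_j$ can be given distinct scores in $(t,t+\frac12]$, in either order, while every other candidate $c$ gets $\min(p(c),t)$. Vetoing one of the two then elects the other, and any other veto elects the higher of the two. This gives all the states that SPP requires.

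*The cycle.* List the vetoes of voters $0,\dots,4$, and start from $(1,1,2,3,4)$.

- Voter 3 has $K_1=\{0,3,*\}$ and $K_2=C\setminus\{1\}$. On $S_2$ she cares only that 4 should lose. Vetoing 4 is optimal in every state of $S_2$, and by SPP it is sometimes strictly better than vetoing 3. She moves, giving $(1,1,2,4,4)$.
- Voter 0 now has $K_1=\{0,3,*\}$. On $S_1$ she cares only that 3 should win. Candidate 1 never wins there, so shifting her veto from 1 to 0 never hurts. By SPP, for each other ballot there is a state of $S_1$ in which that ballot elects 0 while vetoing 0 elects 3. Thus vetoing 0 dominates her current ballot and is undominated at both levels. She moves, giving $(0,1,2,4,4)$.

The last profile is the first one with all labels in $\mathbb Z_5$, of voters and candidates alike, shifted by 3. The election is invariant under this shift, so ten moves return to the start.

The sets $S_{K_j}$ give the same cycle with integer states, though they are not $\ell_\infty$ balls.

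## 5 Discussion and Future Directions

The proof of Theorem 3 uses beliefs only through condition (1). It therefore applies to any Plurality heuristic whose steps have witnesses, including heuristics in which a voter's uncertainty changes with the history of play.

Two questions remain. First, the bound in Corollary 4 is exponential in $m$. Meir (2015) conjectures that under local dominance each voter moves only polynomially many times in $m$, and our count does not settle this. Second, Example 7 uses indifference and two belief levels. It does not decide whether Veto converges with one fixed radius per voter, or with concentric beliefs and strict preferences.

## References

Dhillon, A., and Lockwood, B. 2004. When are plurality rule voting games dominance-solvable? *Games and Economic Behavior* 46(1):55–75.

Lev, O.; Meir, R.; Obraztsova, S.; and Polukarov, M. 2019. Heuristic voting as ordinal dominance strategies. In *Proceedings of AAAI*. Statement numbers refer to arXiv:1811.05529.

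Meir, R. 2015. Plurality voting under uncertainty. In *Proceedings of AAAI*, 2103–2109. Statement numbers refer to arXiv:1411.4949.

Meir, R.; Lev, O.; and Rosenschein, J. S. 2014. A local-dominance theory of voting equilibria. In *Proceedings of ACM EC*, 313–330.

Surugue, H., and Destercke, S. 2026. An enriched model of strategic voting under uncertainty. arXiv:2605.15786.

Weigel, M.; Berriaud, D.; and Wattenhofer, R. 2026. Trembling toward Duverger: Convergence and cycles in synchronous plurality dynamics. arXiv:2610.23330.
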